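\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}[1]{\Pr\left(#1\right)}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bx}{\boldsymbol{\xi}}

\begin{document}

\title{\LARGE \bf A One-Integral Proof of the Finite-Sample Guarantees\\ for Nonparametric Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Alexeenko and Bitar on uncertainty sets whose size is calibrated by an empirical quantile. The theorem gives exponential bounds on the probability that such a set covers too little or too much of an unknown distribution. We prove both bounds at once, with their original hypotheses and constants, by estimating a single integral. The proof quotes no concentration inequality, and it uses no order statistics, moment generating functions, or series estimates. It also yields a smaller sample size requirement with no further work.
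\end{abstract}

\section{Introduction}

This paper concerns the use of data to enforce a \emph{chance constraint}
\begin{equation}\label{eq:chance}
\prob{f(x,\bu)\le 0}\ge\alpha
\end{equation}
on a decision $x$, when the law of the random vector $\bu$ is unknown. If a set $\mathcal U$ has probability mass at least $\alpha$, then \eqref{eq:chance} holds whenever $f(x,u)\le0$ for every $u\in\mathcal U$. Excess mass makes this condition needlessly restrictive, so one would like the mass of $\mathcal U$ to lie in a short interval $[\alpha,\alpha+\varepsilon]$.

Alexeenko and Bitar \cite{AB} take $\mathcal U$ to be a sublevel set of a given function, and choose the level as an empirical quantile. Calibration of this kind goes back to Wilks \cite{Wilks}, and was used in robust optimization by Hong et al.\ \cite{HHL}. The main theorem of \cite{AB} bounds the probability of missing the interval on either side. Its proof writes the level as an order statistic, converts each error probability into a lower binomial tail, and then quotes the Chernoff bound \cite[Thm.~4.5]{MU}: if $\bx$ is binomial with parameters $n$ and $p\in(0,1)$, then
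\begin{equation}\label{eq:chernoff}
\prob{\bx\le k}\le\exp\left(\frac{-(np-k)^2}{2np}\right),\quad 0\le k<np.
\end{equation}

A related line of work, on sample quantiles \cite[Sec.~2.3]{Serfling} and conformal prediction \cite{Vovk,Duchi}, avoids order statistics by counting the observations below a fixed population quantile. The count is then controlled by Hoeffding's or Bernstein's inequality, so the main estimate is again imported. Moreover, Hoeffding's inequality gives a weaker undercoverage bound than that of \cite{AB} when $\alpha>3/4$.

To obtain a complete proof along these lines, one must add a proof of \eqref{eq:chernoff}. Many are available \cite{Mulzer}. The simplest that we know are the exponential moment argument in the form given by Maurer \cite{Maurer}, and the likelihood ratio (or encoding) argument of \cite{Chen} and \cite[Sec.~3.4]{Mulzer}. Each first derives an intermediate bound, and then weakens it to \eqref{eq:chernoff} using inequalities for the exponential or the logarithm.

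\subsection{Contribution and Related Work}

We give a self-contained proof of the theorem of \cite{AB} that has no intermediate bound. We record which observations fall below a fixed level, and differentiate the log-probability of that outcome with respect to the mass below the level. For an outcome that produces an error of either kind, this derivative dominates a linear function. The exponent in the theorem is the area of the triangle under that function.

The ingredients are classical. The fixed level is taken from \cite{Serfling,Vovk,Duchi}. The comparison of two product laws, outcome by outcome, is the likelihood ratio method of \cite{Chen} and \cite[Sec.~3.4]{Mulzer}, which is the closest earlier argument. The derivative that we use is familiar from percolation theory \cite[Ch.~2]{Grimmett} and from the usual integral formula for the Bernoulli relative entropy. Henzi and D\"umbgen \cite[Sec.~4]{HD} bound a similar derivative in order to compare beta and Gaussian densities. Our contribution is the simplification that comes from bounding the derivative for each outcome \emph{before} integrating it. We do not claim a new tail inequality.

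\subsection{Organization}

Section~\ref{sec:est} recalls the estimator, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:comp} compares the proof with earlier ones. Section~\ref{sec:conc} concludes.

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$, and $|S|$ for the cardinality of a finite set $S$. As in \cite{AB}, random variables are set in boldface. The word ``between'' always allows equality.

\section{Uncertainty Set Estimation}\label{sec:est}

Let $\bu_1,\dots,\bu_n$ be independent copies of an $\R^d$-valued random vector $\bu$, and fix a target mass $\alpha\in(0,1)$. Fix also a continuous \emph{shape function} $\phi:\R^d\to\R$. (If $\phi$ is learned from a separate, independent sample, we condition on that sample.) The candidate uncertainty sets are
\[
\mathcal U_\phi(r):=\{u\in\R^d \mid \phi(u)\le r\},\quad r\in\R.
\]
Their mass $\pi_\phi(r):=\prob{\bu\in\mathcal U_\phi(r)}$ is the distribution function of $\bz:=\phi(\bu)$. In particular, $\pi_\phi$ is nondecreasing.

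Set $\bz_i:=\phi(\bu_i)$. For $\alpha_n\in(0,1)$, define
\begin{align*}
F_n(z)&:=\tfrac1n\,\big|\{i\in[n]\mid \bz_i\le z\}\big|,\\
F_n^{-1}(\alpha_n)&:=\inf\{z\in\R\mid F_n(z)\ge\alpha_n\}.
\end{align*}
The estimator of \cite{AB} is the set $\mathcal U_\phi(F_n^{-1}(\alpha_n))$. Since $F_n$ is nondecreasing and right-continuous, the definition of its level says that
\begin{equation}\label{eq:quantile}
F_n^{-1}(\alpha_n)\le z\iff F_n(z)\ge\alpha_n.
\end{equation}

\section{Finite-Sample Statistical Guarantees}\label{sec:main}

We work under the one distributional assumption made in \cite{AB}.

\begin{ass}\label{ass:cont}
The distribution function $\pi_\phi$ of $\bz$ is continuous.
\end{ass}

The following result is \cite[Thm.~1]{AB}.

\begin{thm}\label{thm:main}
For all $n\ge1$, $\varepsilon\in(0,1-\alpha)$, and $\alpha_n\in(\alpha,\alpha+\varepsilon)$,
\begin{equation}\label{eq:under}
\prob{\pi_\phi(F_n^{-1}(\alpha_n))<\alpha}\le\exp\left(\frac{-n(\alpha_n-\alpha)^2}{2(1-\alpha)}\right)
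\end{equation}
and
\begin{multline}\label{eq:over}
\prob{\pi_\phi(F_n^{-1}(\alpha_n))>\alpha+\varepsilon}\\
\le\exp\left(\frac{-n(\alpha+\varepsilon-\alpha_n)^2}{2(\alpha+\varepsilon)}\right).
\end{multline}
\end{thm}

The idea is that every outcome producing an error would be exponentially more likely if the mass below the fixed level were $\alpha_n$. Those larger probabilities still sum to at most one.

\begin{proof}
Take $(p,v):=(\alpha,1-\alpha)$ for \eqref{eq:under}, and $(p,v):=(\alpha+\varepsilon,\alpha+\varepsilon)$ for \eqref{eq:over}. In both cases, $t(1-t)\le v$ for all $t$ between $p$ and $\alpha_n$, and the desired bound is $e^{-c}$ with $c:=n(\alpha_n-p)^2/(2v)$.

By Assumption~\ref{ass:cont}, there is a level $z$ with $\pi_\phi(z)=p$. The random set $\bS:=\{i\in[n]\mid\bz_i\le z\}$ equals a given $S\subseteq[n]$ with probability $w_S(p)$, where
\[
w_S(t):=t^{|S|}(1-t)^{n-|S|}.
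\]
The event in \eqref{eq:under} forces $F_n^{-1}(\alpha_n)<z$, so that $|\bS|/n\ge\alpha_n>p$ by \eqref{eq:quantile}. The event in \eqref{eq:over} forces $F_n^{-1}(\alpha_n)>z$, so that $|\bS|/n<\alpha_n<p$. Either way, $\bS$ belongs to the family $\mathcal B$ of sets $S$ for which $\alpha_n$ lies between $p$ and $|S|/n$.

For every $S\in\mathcal B$,
\begin{equation}\label{eq:key}
\begin{split}
\ln\frac{w_S(\alpha_n)}{w_S(p)}&=\int_p^{\alpha_n}\frac{|S|-nt}{t(1-t)}\,dt\\
&\ge\int_p^{\alpha_n}\frac{n\alpha_n-nt}{v}\,dt=c.
\end{split}
\end{equation}
Indeed, if $p<\alpha_n$, then $|S|-nt\ge n\alpha_n-nt\ge0$ on the range of integration. If $p>\alpha_n$, both of these inequalities are reversed, and so is the direction of integration. Summing over $S$ gives
\[
\prob{\bS\in\mathcal B}=\sum_{S\in\mathcal B}w_S(p)\le e^{-c}\sum_{S\subseteq[n]}w_S(\alpha_n)=e^{-c},
\]
because the last sum equals $(\alpha_n+(1-\alpha_n))^n=1$.
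\end{proof}

The proof uses $v$ only as an upper bound on $t(1-t)$. It therefore remains valid, in both cases, with $v$ replaced by
\[
\sigma^2:=\max_{\alpha\le t\le\alpha+\varepsilon}t(1-t)\le\min\{1-\alpha,\ \alpha+\varepsilon\}.
\]
Binomial bounds of this variance type are classical \cite{Okamoto}. Here they give the following sample size requirement.

\begin{cor}\label{cor:size}
Let $\delta\in(0,1)$, $\varepsilon\in(0,1-\alpha)$, and $\alpha_n=\alpha+\varepsilon/2$. If
\begin{equation}\label{eq:size}
n\ge\frac{8\sigma^2}{\varepsilon^2}\ln\left(\frac2\delta\right),
\end{equation}
then $\alpha\le\pi_\phi(F_n^{-1}(\alpha_n))\le\alpha+\varepsilon$ with probability at least $1-\delta$.
\end{cor}

\begin{proof}
With $v=\sigma^2$, each of the two errors has probability at most $\exp(-n\varepsilon^2/(8\sigma^2))\le\delta/2$.
\end{proof}

With its best choice of $\alpha_n$, the requirement in \cite[Cor.~1]{AB} is \eqref{eq:size} with $8\sigma^2$ replaced by the larger constant $2(\sqrt{1-\alpha}+\sqrt{\alpha+\varepsilon})^2$. For the values $\alpha=0.9$ and $\varepsilon=\delta=0.05$ used in the experiments of \cite{AB}, it asks for $4918$ samples, while \eqref{eq:size} asks for $1063$.

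\section{Comparison to Existing Proofs}\label{sec:comp}

A fair comparison must count the proof of \eqref{eq:chernoff} as part of any argument that quotes it, because Theorem~\ref{thm:main} contains that inequality. To see this, let $\bz$ be uniform on $[0,1]$, and choose $k/n<\alpha<\alpha_n<p=\alpha+\varepsilon$. By \eqref{eq:quantile}, the event in \eqref{eq:over} contains the event that the binomial variable $nF_n(p)$ is at most $k$. Letting $\alpha$ and $\alpha_n$ decrease to $k/n$ gives \eqref{eq:chernoff}.

\subsection{Order Statistics}

Before it reaches \eqref{eq:chernoff}, the proof in \cite{AB} uses the distribution of the $\lceil n\alpha_n\rceil$-th order statistic, the reversal of a binomial sum, and two rounding estimates. Working at a fixed level removes these steps. That saving is already present in \cite{Serfling,Vovk,Duchi}, so we grant it to both of the arguments below.

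\subsection{Exponential Moments}

Specialized to the binomial distribution, the argument of \cite{Maurer} introduces a parameter $\lambda>0$ and reads
\begin{align*}
\prob{\bx\le k}&\le e^{\lambda k}\,\mathbb E\big[e^{-\lambda\bx}\big]\\
&=e^{\lambda k}(1-p+pe^{-\lambda})^n\\
&\le e^{\lambda k}(1-p\lambda+p\lambda^2/2)^n\\
&\le\exp\left(\lambda k-np\lambda+np\lambda^2/2\right).
\end{align*}
These four steps use Markov's inequality, the moment generating function, the bound $e^{-\lambda}\le1-\lambda+\lambda^2/2$, and the bound $1+y\le e^y$. One then minimizes over $\lambda$ to get \eqref{eq:over}, and applies the result to the complementary count to get \eqref{eq:under}.

This argument is also short, and it extends to sums of general independent nonnegative variables, which ours does not. For Theorem~\ref{thm:main}, however, its six steps are replaced by two: the estimate \eqref{eq:key} and a sum. No parameter is tuned, and no auxiliary inequality needs a calculus proof of its own.

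\subsection{Likelihood Ratios}

The argument of \cite[Sec.~3.4 and Cors.~4.1--4.3]{Mulzer} uses the same weights $w_S$ and the same sum as ours. It shows that the ratio of the weights is monotone in $|S|$, and evaluates the ratio at the threshold to obtain a relative entropy. It then passes to the other tail by complementation, weakens the entropy bound to the form $(e^{-\eta}/(1-\eta)^{1-\eta})^{np}$ with $\eta=1-k/(np)$, and expands $\ln(1-\eta)$ in a power series. The single estimate \eqref{eq:key} does the work of these five steps.

\section{Conclusion}\label{sec:conc}

Both guarantees of Alexeenko and Bitar follow from comparing the logarithmic derivative of $t^{|S|}(1-t)^{n-|S|}$ with a linear function. The proof also explains their two constants. The quantities $1-\alpha$ and $\alpha+\varepsilon$ are upper bounds on the same variance $t(1-t)$, each obtained by discarding one of its factors. Keeping both factors gives Corollary~\ref{cor:size}.

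\end{document}
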